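# A Sharp Efficiency Bound for Conditional Chi-Squared Testing in Moment Inequality Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional chi-squared test for moment inequalities takes its degrees of freedom from the inequalities that are active in the sample. A violation of the null can therefore raise the critical value along with the statistic. We determine the largest possible cost of this feedback in the normal model with known variance. At any level up to 5%, if the classical chi-bar-squared test has power at least 75%, then the conditional test has at least the same power with four times as many observations. This holds in finite samples, for every system of linear inequalities, every variance matrix, and every alternative. The number four cannot be reduced, and no finite bound holds in the opposite direction.

## 1 Introduction

There are two standard ways to calibrate the likelihood ratio statistic for linear inequalities. The classical test of Kudo (1963) and Wolak (1987) uses a quantile of a chi-bar-squared distribution, computed as if every inequality were binding. The conditional chi-squared (CC) test of Cox and Shi (2023), and its refinement (RCC), use a chi-squared quantile whose degrees of freedom equal the rank of the active inequalities. The conditional tests need no simulation, and very slack inequalities do not affect them.

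These advantages have a potential price. The number of active inequalities is itself evidence against the null, and the CC test responds to that evidence by raising its critical value. Simulations can measure the resulting loss in a given design. They cannot bound it over all polyhedra and alternatives, and it is not evident that it stays bounded as the number of moments grows. We therefore ask: by what factor must the sample grow for the CC test to match the classical test, whatever the model and the alternative?

The answer is four. We prove the upper bound in finite samples, with no remainder term, for levels up to 5% and power of at least 75%. We show that it is sharp, and that the classical test can need an arbitrarily larger sample than the CC test. With many moments, the bound holds asymptotically without these restrictions on level and power.

Conditional critical values go back to Bartholomew (1961) and Wollan and Dykstra (1986). Their validity was proved for cones by Al Mohamad et al. (2020) and for polyhedra by Cox and Shi (2023). Susko (2013) notes that conditioning improves on ignoring the constraints, and finds in simulations that it usually loses some power to the chi-bar-squared test. Al Mohamad et al. (2020) compare the two tests for orthant and isotonic hypotheses, where neither dominates. To our knowledge, no bound on the loss that is uniform over models was previously available.

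Wei, Wainwright and Guntuboyina (2019) find separation rates for the classical test up to constants, and Han, Sen and Shen (2022) find its limiting power in high dimensions. Those results concern a fixed critical value. Ours is closer in form to the worst-case efficiency bound of Hodges and Lehmann (1956) for the Wilcoxon test, although it involves no limit.

Section 2 states the results and gives the extremal example. Section 3 concludes. The proofs are in the appendix.

## 2 Relative Efficiency

Fix the parameter value being tested and drop it from the notation. The sample moments satisfy
$$\sqrt n(\overline m_n-\mu)\sim N(0,\Sigma),$$
where $\Sigma$ is known and positive definite. The null hypothesis is $A\mu\le b$, where $A\ne0$ and the inequalities are feasible. A *model* is a choice of $(A,b,\Sigma,\mu)$, in any dimension. It is held fixed as the sample size varies, and the sample size may be any positive real number.

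### 2.1 The Tests

All the tests use
$$T_n=\min_{x:Ax\le b}n(\overline m_n-x)'\Sigma^{-1}(\overline m_n-x).$$
Let $\hat r$ be the rank of the rows of $A$ that are active at the minimizer. The CC test rejects when $T_n>\chi^2_{\hat r,1-\alpha}$. The RCC test may lower this critical value when $\hat r=1$, and is otherwise the same.

The chi-bar-squared (CB) test rejects when $T_n>c^2$, where $c\ge0$ and $c^2$ is the $1-\alpha$ quantile of $T_n$ computed with $b=0$ and $\mu=0$. This is the least favorable quantile whenever all the inequalities can bind together, as in the usual case $b=0$. Otherwise it is the customary upper bound on that quantile.

Write $\pi_n^{\rm CB}$, $\pi_n^{\rm CC}$ and $\pi_n^{\rm RCC}$ for the rejection probabilities. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(1-\alpha)$.

### 2.2 Finite Sample Properties

**Theorem 1.**

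(a) *Let $0<\alpha\le0.05$. In every model, if $\pi_n^{\rm CB}\ge3/4$, then*
$$\pi_N^{\rm RCC}\ge\pi_N^{\rm CC}\ge\pi_n^{\rm CB}\qquad\text{for all }N\ge4n.$$

*Next let $0<\alpha<1/2$, $\alpha<\pi<1$ and $n>0$.*

(b) *For every $0<\rho<4$, there is a model with $b=0$ in which $\pi_n^{\rm CB}\ge\pi$, but $\pi_N^{\rm RCC}<\pi$ for all $N\le\rho n$.*

(c) *For every $1\le\rho<\infty$, there is a model with $b=0$ in which $\pi_n^{\rm CC}\ge\pi$, but $\pi_N^{\rm CB}<\alpha$ for all $n\le N\le\rho n$.*

**Remarks.** (1) Parts (a) and (b) say that the worst-case efficiency of either conditional test, relative to the classical test, is exactly $1/4$. By part (c), the worst-case efficiency in the other direction is zero. Part (a) compares the tests at the same alternative, which may contain any mixture of violated, binding and slack inequalities.

(2) No condition is placed on the number or the rank of the inequalities. Part (a) therefore covers the subvector test of Cox and Shi (2023), with its coefficient and variance matrices held fixed, because that test is the CC test for the system left after eliminating the nuisance parameters. By passing to the polar cone, it also covers the conditional test of a simple null against a polyhedral cone.

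(3) The constant has the following informal explanation. Given the restricted estimator and the direction of the residual, $\sqrt{T_n}$ has a chi distribution that is exponentially tilted by a random amount $\delta$. The hardest case is the one in which its variance is about $1/2$. The CB test gains at most a shift of $\delta$, which is $\sqrt2\delta$ standard deviations. The CC test gains the tilt, which is worth $\delta/\sqrt2$ standard deviations. By convexity, quadrupling the sample at least doubles a positive $\delta$.

(4) The difficulty is that $\delta$ is random, and the CB test may spend its size on the realizations where doing so is most profitable. The proof prices size with a Lagrange multiplier. It then uses the Prékopa–Leindler inequality to show that dispersion in $\delta$ at sample size $n$ forces $\delta$ to be larger still at $4n$.

(5) Some restriction on power is needed, because the CC test can have rejection probability below $\alpha$ when all inequalities bind. The thresholds $0.05$ and $3/4$ come from the proof, and we do not claim that they are the weakest possible. ∎

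### 2.3 A Simple Example

**Example 1.** Let $\Sigma=I$. The null consists of $L^4$ equalities $\mu_i=0$ and $L^3$ inequalities $\mu_i\le0$. The equalities are true, and each inequality is violated by $\sqrt n\mu_i=h/L$, where $h>0$. At sample size $s^2n$,
$$T=\chi^2_{L^4}+\sum_{i\le L^3}(Z_i+sh/L)_+^2,\qquad \hat r=L^4+\sum_{i\le L^3}1\{Z_i+sh/L>0\},$$
where the $Z_i$ are standard normal, independent of each other and of the chi-squared term. The CC and RCC tests coincide here. As $\epsilon\to0$,
$$\mathbb E(Z_i+\epsilon)_+^2=\tfrac12+2\phi(0)\epsilon+O(\epsilon^2),\qquad \Pr(Z_i+\epsilon>0)=\tfrac12+\phi(0)\epsilon+O(\epsilon^2).$$
Both sums have standard deviation $O(L^{3/2})$. Put $D=L^4+L^3/2$ and $x=\sqrt2\phi(0)h$. As $L\to\infty$,
$$\frac{T-D}{\sqrt2L^2}\to_dN(sx,1),\qquad\frac{\hat r-D}{\sqrt2L^2}\to_p\frac{sx}2.$$
Thus the degrees of freedom absorb half of the drift of the statistic. Since $\chi^2_{r,1-\alpha}=r+z\sqrt{2r}+o(\sqrt r)$, we obtain, uniformly over bounded $s$,
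$$\pi^{\rm CB}_{s^2n}\to\Phi(sx-z),\qquad\pi^{\rm RCC}_{s^2n}\to\Phi(sx/2-z).\tag{1}$$

### 2.4 Asymptotics

In Example 1 the classical critical value diverges. In that regime the restrictions in Theorem 1(a) are not needed.

**Theorem 2.** *Let $0<\alpha<1/2$ and $\alpha<\pi<1$. Along any sequence of models and sample sizes with $c\to\infty$ and $\pi_n^{\rm CB}\ge\pi$,*
$$\liminf\pi_{4n}^{\rm CC}\ge\pi.$$

## 3 Conclusion

At conventional levels and powers, conditioning on the active inequalities costs at most a factor of four in sample size, while the saving can be arbitrarily large. The worst case is approached when many inequalities are each violated very slightly. These results concern the normal model with known variance and the chi-bar-squared benchmark. They make no comparison with tests based on other statistics, or with critical values that use estimates of moderate slackness.

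## Appendix A. Proof of Theorem 1

Let $Z\sim N(0,I)$, and for $s\ge0$ let
$$C_s=\{x:A\Sigma^{1/2}x\le s\sqrt n(b-A\mu)\}.$$
Then $C_s=sC_1$ for $s>0$, and $c$ is the $1-\alpha$ quantile of $\operatorname{dist}(Z,C_0)$. Let $p_s$ be the projection of $Z$ onto $C_s$, let $r_s$ be the rank of the rows active at $p_s$, and define
$$t_s=\|Z-p_s\|,\qquad u_s=(Z-p_s)/t_s,\qquad\delta_s=-u_s\cdot p_s,$$
with $u_s=0$ when $t_s=0$. For $s>0$, the pair $(t_s^2,r_s)$ has the distribution of $(T,\hat r)$ at sample size $s^2n$. We call $R_s=(p_s,u_s)$ the *ray*. It determines $r_s$ and $\delta_s$.

For an integer $r\ge1$ and $\delta\in\mathbb R$, let $F_{r,\delta}$ be the distribution function on $(0,\infty)$ with density proportional to $t^{r-1}e^{-(t-\delta)^2/2}$. Let $G_{r,\delta}=\Phi^{-1}\circ F_{r,\delta}$, and let $c_r=(\chi^2_{r,1-\alpha})^{1/2}$.

### A.1 Auxiliary Lemmas

We use five lemmas, which are proved in Section A.3. The first records the decomposition that underlies the validity proofs of Al Mohamad et al. (2020) and Cox and Shi (2023). It also expresses the size of the CB test in terms of the rays under the alternative.

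**Lemma 1.** (a) *Given $R_s$ with $u_s\ne0$, the distribution of $t_s$ is $F_{r_s,\delta_s}$.*

(b) *$\Pr(t_1>c+\delta_1)\le\alpha$, and $c\ge z$.*

The second lemma compares the tilted chi distribution with the normal.

**Lemma 2.** (a) *For all $\delta\in\mathbb R$ and $t>0$,*
$$G_{r,\delta}(t)\le\frac{t(t-\delta)-r+1}{\sqrt{t^2+r-1}}.$$

(b) *For $\delta,t>0$, with $\nu=r+1/3$,*
$$G_{r,\delta}(t+\delta)-G_{r,\delta}(t)\le\sqrt2\,\delta\left(\frac23+\frac{\nu}{3t(t+\delta)}\right)^{1/2}.$$

The next two lemmas supply the two factors of $\sqrt2$ in Remark (3).

**Lemma 3.** *If $\alpha\le0.05$ and $r\ge1$, then $c_r^2>r-1/2$ and $c_r-(r-1)/c_r\le\sqrt2z$.*

**Lemma 4.** *Let $c\ge1.6448$, $\delta>0$ and $1-F_{r,\delta}(c+\delta)\le0.26$. Put $\Delta=G_{r,\delta}(c+\delta)-G_{r,\delta}(c)$. Then $\Delta\le\sqrt2\delta$. If also $\delta\ge0.86$, then*
$$\Delta\le\sqrt2\left(\delta-\tfrac9{16}\mathbb E(\delta-t)_+\right),\qquad t\sim F_{r,\delta}.$$

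The last lemma links the two sample sizes. It extends the doubling of $\delta$ to two different realizations of the noise.

**Lemma 5.** *For $\tau>0$ and $\kappa\ge0$, define the following functions of $Z$:*
$$\omega_1=\min(1,t_1/\tau),\qquad g=\omega_1\delta_1+\kappa(1-\omega_1^2),\qquad f=\max(\delta_2/2,\,2\kappa).$$
*For any two points $Z_1$ and $Z_2$,*
$$g(Z_1)-f(Z_2)\le\frac{\|Z_1-Z_2\|^2}{4(\tau+\kappa)}.$$

### A.2 Proof of Theorem 1

**Part (a).** The RCC test rejects whenever the CC test does, so we consider only the latter. Write $\pi=\pi_n^{\rm CB}$, which is less than one, and put
$$v=\Phi^{-1}(\pi),\qquad w=z+v,\qquad k=\phi(v)/\Phi(-v).$$
Note that $c\ge z>1.6448$ and $v\ge v_0:=\Phi^{-1}(3/4)=0.6744\ldots$.

*Step 1: constants.* Define $d=0.76+v/2$ and $x_*=w-d$. Let
$$(j,x_0)=\begin{cases}(1/4,\;x_*)&\text{if }v\le3/2,\\(1,\;w-1)&\text{if }v>3/2,\end{cases}\qquad\kappa=\frac{x_*}{2\sqrt2},\qquad\tau=\min\left(3\kappa,\frac{x_0}{\sqrt2}\right).$$
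Then $x_0\ge x_*\ge0.88+v/2$ and $x_*/\sqrt2\ge0.86$. We claim that
$$j+k\le\sqrt2(\tau+\kappa)=\min(2x_*,\,x_0+x_*/2),\tag{2}$$
$$\Phi(-v)e^{kd}\ge1,\tag{3}$$
$$x_0\ge|z-v|,\qquad 1/k+w-x_0\le2.03.\tag{4}$$

We use standard facts about the normal hazard rate: $k'=k(k-v)\in(0,1)$, the function $1/k$ is convex, and $k>(3v+\sqrt{v^2+8})/4$ (Sampford, 1953). Also $k=1.271\ldots$ at $v_0$ and $k=1.938\ldots$ at $3/2$. Hence $k\le v+0.6$, and $k\le v+0.44$ when $v\ge3/2$.

For (2), we have $2x_*\ge v+1.76\ge j+k$. If $v\le3/2$, then $x_0+x_*/2\ge1.32+0.75v\ge v+0.85\ge j+k$. If $v>3/2$, then $x_0+x_*/2\ge1.08+1.25v\ge v+1.44\ge j+k$.

For (3), $kd>1.39>\log4$ at $v_0$. The derivative of $kd+\log\Phi(-v)$ is $k[(k-v)d-1/2]$. This is positive, because Sampford's bound gives $k-v>1/(v+1.5)$.

The first part of (4) says that $w-x_0\le2\min(z,v)$, which holds in both cases. For the second part, $1/k+d$ is convex on $[v_0,3/2]$, with endpoint values below $1.89$ and $2.03$. For $v>3/2$, we have $1/k+1<1.52$.

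With $g$ and $f$ from Lemma 5, define
$$X=\max(\sqrt2g,\,x_*),\qquad Y=\sqrt2f=\max(\delta_2/\sqrt2,\,x_*).$$
Both grow at most linearly in $\|Z\|$, so they have all exponential moments.

*Step 2: the CB test.* We show that
$$\mathbb Ee^{j(X-w)}\ge1.\tag{5}$$
Let
$$P=\Pr(t_1>c\mid R_1),\qquad S=\Pr(t_1>c+\delta_1\mid R_1),\qquad\bar X=\mathbb E[X\mid R_1].$$
Then $\mathbb EP=\pi$, and $\mathbb ES\le\alpha$ by Lemma 1(b). With $\lambda=\phi(v)/\phi(z)$, we prove below that
$$P-\pi-\lambda(S-\alpha)\le\phi(v)\left[\max(\bar X,x_0)-w\right].\tag{6}$$

To see that this suffices, consider the convex function $U(x)=(e^{j(x-w)}-1)/j$. It is at least $x-w$ and at least $-1/j$. In both cases of the definition of $(j,x_0)$, it follows that $U(x)\ge\max(x,x_0)-w$ for $x\ge x_*$. Taking expectations in (6) and using Jensen's inequality gives $0\le\mathbb EU(\bar X)\le\mathbb EU(X)$, which is (5).

Suppose first that $S>0.26$. Since $0.21/\phi(z)>2.03$, the left side of (6) is at most
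$$\Phi(-v)-0.21\lambda\le\phi(v)(1/k-2.03)\le\phi(v)(x_0-w),$$
by (4). So (6) holds.

Now suppose that $S\le0.26$, and put $x=\max(\bar X,x_0)$. We first show that
$$P\le\Phi\left(\Phi^{-1}(S)+x\right).\tag{7}$$
If $\delta_1\le0$, which includes the case $u_1=0$, then $P\le S$. If $0<\sqrt2\delta_1\le x_0$, then (7) follows from Lemma 1(a) and the first part of Lemma 4.

In the remaining case, $\delta:=\delta_1$ is at least $\max(\tau,2\kappa,0.86)$. Along the ray, $g=\delta-\ell(t_1)$, where
$$\ell(t)=(1-\omega)\left(\delta-\kappa(1+\omega)\right),\qquad\omega=\min(1,t/\tau).$$
Since $\delta\ge2\kappa$, the function $\ell$ is nonnegative and convex. It vanishes for $t\ge\delta$, and $\tau\le3\kappa$ gives
$$\int_0^\delta\ell(t)\,dt=\tau\left(\frac\delta2-\frac{2\kappa}3\right)\le\frac{3\kappa\delta}2-2\kappa^2\le\frac{9\delta^2}{32}.$$
On $(0,\delta)$, the ratio $\ell(t)/(\delta-t)$ is nonincreasing and the conditional density of $t_1$ is nondecreasing. Chebyshev's integral inequality, with weight $\delta-t$, therefore yields
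$$\mathbb E[\ell(t_1)\mid R_1]\le\tfrac9{16}\mathbb E[(\delta-t_1)_+\mid R_1].$$
The second part of Lemma 4 now gives $\Delta\le\sqrt2\,\mathbb E[g\mid R_1]\le\bar X$. This proves (7).

By (7), $P-\lambda S\le H(x)$, where
$$H(x)=\sup_y\left[\Phi(x-y)-\lambda\Phi(-y)\right].$$
For $x>0$ the supremum is attained at $y=x/2+(z^2-v^2)/(2x)$. Thus
$$H(w)=\pi-\lambda\alpha,\qquad H'(x)=\phi\left(\frac{x^2-z^2+v^2}{2x}\right).$$
The inequality $H'(x)\ge\phi(v)$ is equivalent to $(x^2-w^2)(x^2-(z-v)^2)\le0$, that is, to $|z-v|\le x\le w$. Hence $H(x)\le H(w)+\phi(v)(x-w)$ for every positive $x\ge|z-v|$. By (4), this applies to our $x$, and (6) follows.

*Step 3: from $n$ to $4n$.* Lemma 5 and (2) give
$$X(Z_1)-Y(Z_2)\le\frac{\|Z_1-Z_2\|^2}{2(j+k)}.\tag{8}$$
We use the infimum convolution argument of Maurey (1991). The Prékopa–Leindler inequality (Prékopa, 1973) states that, for $0<a<1$ and nonnegative measurable functions satisfying $h_1(Z_1)^ah_2(Z_2)^{1-a}\le h_3(aZ_1+(1-a)Z_2)$ everywhere, we have $(\int h_1)^a(\int h_2)^{1-a}\le\int h_3$.

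Let $h_3$ be the $N(0,I)$ density, and take $h_1=e^{j(X-w)}h_3$, $h_2=e^{k(w-Y)}h_3$ and $a=k/(j+k)$. The hypothesis is then exactly (8). The conclusion and (5) imply
$$\mathbb Ee^{k(w-Y)}\le1.\tag{9}$$

*Step 4: the CC test.* Let $B$ be the probability that the CC test accepts at sample size $4n$, given $R_2$. If $u_2\ne0$ and $r_2=r$, then Lemmas 1(a) and 2(a) give
$$B\le\Phi\left(\sigma_r\left[c_r-\frac{r-1}{c_r}-\delta_2\right]\right),\qquad\sigma_r=\frac{c_r}{\sqrt{c_r^2+r-1}}.\tag{10}$$
Put $y=z-\delta_2/\sqrt2$. By Lemma 3, $1\le\sqrt2\sigma_r\le\sqrt2$ and $B\le\Phi(\sqrt2\sigma_ry)$.

If $y\le0$, the concavity of $\log\Phi$ gives $B\le\Phi(y)\le\Phi(-v)e^{k(y+v)}$. If $y>0$, the same concavity and $k>2/\sqrt{\pi_0}=1.128\ldots$, where $\pi_0=3.14\ldots$, give
$$B\le\Phi(\sqrt2y)\le\tfrac12e^{ky}\le\Phi(-v)e^{k(y+v)}.$$
In both cases $y+v=w-\delta_2/\sqrt2$. Moreover, (3) gives $B\le1\le\Phi(-v)e^{k(w-x_*)}$, including when $u_2=0$. Therefore
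$$B\le\Phi(-v)e^{k(w-Y)}$$
always. By (9), $\mathbb EB\le\Phi(-v)=1-\pi$, which proves the case $N=4n$.

*Step 5: larger $N$.* The set $\{(s,x):s\ge0,\ \operatorname{dist}(x,C_s)\le c\}$ is convex. By the Prékopa–Leindler inequality, $\Pr(t_s\le c)$ is log-concave in $s$. It is at least $1-\alpha$ at $s=0$ and at most $1/4$ at $s=1$, so it is nonincreasing for $s\ge1$. For $N\ge4n$, applying Steps 1–4 at sample size $N/4$ gives $\pi_N^{\rm CC}\ge\pi_{N/4}^{\rm CB}\ge\pi_n^{\rm CB}$.

**Part (b).** Let $w=z+\Phi^{-1}(\pi)>0$. In Example 1, choose $h$ so that $x>w>\sqrt\rho\,x/2$. By (1), every sufficiently large $L$ gives the required model.

**Part (c).** Take $A=\Sigma=I_L$, $\sqrt n\mu_1=h$, and $\sqrt n\mu_i=-L$ for $i\ge2$. For $N\ge n$, the probability that some inequality other than the first is active is at most $L\Phi(-L)$, which tends to zero as $L\to\infty$. Hence $\pi_n^{\rm CC}\to\Phi(h-c_1)$, which exceeds $\pi$ for a suitable fixed $h$. Meanwhile $T_N$ is bounded in probability, uniformly over $n\le N\le\rho n$, and $c\to\infty$. Thus $\pi_N^{\rm CB}\to0$ uniformly over that range. ∎

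### A.3 Proof of the Auxiliary Lemmas

**Proof of Lemma 1.** (a) Consider the points whose projection has a given active set, of rank $r\ge1$. They form the sum of a relatively open face of $C_s$ and its $r$-dimensional normal cone, which are orthogonal. In the coordinates $p+tu$, Lebesgue measure on this set is $t^{r-1}\,dt\,du\,dp$. Since $\|p+tu\|^2=(t-\delta)^2+\|p\|^2-\delta^2$, the conditional density of $t$ is as stated.

(b) If $x\in C_0$, then $p_1+x\in C_1$, so $u_1\cdot x\le0$. Hence $\operatorname{dist}(Z,C_0)\ge u_1\cdot Z=t_1-\delta_1$, which gives the first claim. Likewise $\operatorname{dist}(Z,C_0)\ge u\cdot Z\sim N(0,1)$, where $u$ is any nonzero row of $A\Sigma^{1/2}$ scaled to unit length. So $c\ge z$. ∎

**Proof of Lemma 2.** Let $V(t)=(t-\delta)^2/2-(r-1)\log t$, with $V=\infty$ for $t\le0$.

(a) Since $V''$ is nonincreasing, $V$ lies above its second-order Taylor polynomial at $t$ to the left of $t$, and below it to the right. Integrating $e^{-V}$ on each side gives $F/(1-F)\le\Phi(y)/\Phi(-y)$ at $t$, where $y=V'(t)/\sqrt{V''(t)}$. This is the claim.

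(b) Let $\psi(t)=(4/3+2\nu/(3t^2))^{1/2}$. An antiderivative $\xi$ of $\psi$ maps $(0,\infty)$ onto $\mathbb R$. In the variable $\xi$ the density is $e^{-W}$, where $W=V+\log\psi+\text{const}$. Put $\gamma=\nu/(2t^2+\nu)$. Then
$$\psi^{-2}=\tfrac34(1-\gamma),\qquad(\log\psi)'=-\gamma/t,\qquad\gamma'=-2\gamma(1-\gamma)/t.$$
Differentiating twice, and writing $y=3\gamma-1$, we find
$$\begin{aligned}\frac43\frac{d^2W}{d\xi^2}&=(1-\gamma)\left[1+\gamma-\frac{\gamma\delta}t+\frac{2\gamma(r-1+3\gamma)}\nu\right]\\&\le\frac43-\frac{y^2}3+\frac{2\gamma(1-\gamma)}\nu\left(y-\frac13\right)\\&\le\frac43-\frac{y^2}3+\frac38\left(y-\frac13\right)_+\le\frac43.\end{aligned}$$
The last step holds because $y^2-\frac98y+\frac38$ has no real root. So $d^2W/d\xi^2\le1$.

It follows that $dG/d\xi\le1$. This is a one-dimensional case of the contraction theorem of Caffarelli (2000), and we include the short argument. Fix $\xi$, and let $a=W'(\xi)$ and $K=e^{-W(\xi)}/\phi(a)$. The bound $W(\xi+s)\le W(\xi)+as+s^2/2$ gives $F\ge K\Phi(a)$ and $1-F\ge K\Phi(-a)$. Thus $K\le1$, and $F=K\Phi(a)+(1-K)F_0$ for some $F_0\in[0,1]$. Since $\phi\circ\Phi^{-1}$ is concave and nonnegative, $\phi(G)\ge K\phi(a)=e^{-W(\xi)}$, as required.

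We have shown that $G'(t)\le\psi(t)$. Integrating over $[t,t+\delta]$ and applying the Cauchy–Schwarz inequality proves (b). ∎

**Proof of Lemma 3.** Let $m=r-1/2$, and note that $c_r\ge c_1>1.95$. If $c_r^2\le m$, Lemma 2(a) would give $z\le1/(2c_r)$, which is false. So $c_r^2>m$.

Berg and Pedersen (2006) prove that the median of the unit-scale gamma distribution, minus its shape parameter, decreases in the shape parameter. The median of $\chi_1^2$ is $0.454\ldots$, so $\Pr(\chi_r^2>m)\le1/2$ for every $r$.

We use a square-root transformation of the kind studied by Wallace (1959). For $x>m$, let $y=1-m/x$ and define $\eta(x)>0$ by
$$\eta^2=x-m-m\log(x/m)=x\sum_{i\ge2}\frac{y^i}{i(i-1)}\ge\frac{xy^2}2\left(1+\frac y3\right).\tag{11}$$
Given $\chi_r^2>m$, the density of $\eta(\chi_r^2)$ relative to the half-normal density is proportional to $x^{-3/4}\eta/y$. The derivative of the logarithm of this ratio with respect to $\log x$ is
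$$\frac14+\frac{xy}{2\eta^2}-\frac1y\le\frac14-\frac1{3+y}\le0.$$
Hence $\Pr(\chi_r^2>x)\le\Phi(-\eta(x))$, and so $\eta(c_r^2)\le z$.

Put $s=c_r-m/c_r$. The quantity to be bounded is $s+1/(2c_r)$. If $s<2$, it is less than $2.26<\sqrt2z$. If $s\ge2$, then (11) gives
$$2z^2\ge s^2+\frac{s^3}{3c_r}\ge\left(s+\frac1{2c_r}\right)^2.\qquad∎$$

**Proof of Lemma 4.** Let $q=c(c+\delta)$ and $\nu=r+1/3$. Since $G_{r,\delta}(c+\delta)>0.64$, Lemma 2(a) gives
$$q-\nu\ge0.64\sqrt{(c+\delta)^2+r-1}-4/3.\tag{12}$$
The right side is positive when $r\ge3$. When $r\le2$, we have $q>2.7>\nu$. So $\nu\le q$, and Lemma 2(b) gives $\Delta\le\sqrt2\delta$.

Now let $\delta\ge0.86$, so that $q\ge4.11$. Put $\epsilon=\mathbb E(1-t/\delta)_+$. By Lemma 2(b), it suffices to show that
$$\left(\frac23+\frac\nu{3q}\right)^{1/2}\le1-\frac{9\epsilon}{16}.\tag{13}$$

Suppose $r=1$. The left side of (13) is less than $0.881$, and
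$$\epsilon=\frac{\phi(0)J(\delta)}{\Phi(\delta)},\qquad J(\delta)=\frac{1-e^{-\delta^2/2}}\delta.$$
The derivative of $J$ has the sign of $(1+\delta^2)e^{-\delta^2/2}-1$. So $J$ increases up to a point $\delta_0>1.58$ and then decreases, with maximum $\delta_0/(1+\delta_0^2)<0.452$. For $\delta\le1.1$ we get $\epsilon\le\phi(0)J(1.1)/\Phi(0.86)<0.21$. For $\delta\ge1.1$ we get $\epsilon\le0.452\,\phi(0)/\Phi(1.1)<0.21$. Thus the right side of (13) exceeds $0.881$.

Suppose $r\ge2$. Given $t\le\delta$, the variable $t/\delta$ is stochastically larger than a $\mathrm{Beta}(r,1)$ variable, so $\epsilon\le F_{r,\delta}(\delta)/(r+1)$. Squaring (13), we see that it suffices to prove
$$(r+1)(1-\nu/q)\ge\tfrac{27}8F_{r,\delta}(\delta).\tag{14}$$
Lemma 2(a) gives $F_{r,\delta}(\delta)\le\Phi(-(r-1)/\sqrt{\delta^2+r-1})$. This yields the following bounds.

| $r$ | range of $\delta$ | $q$ at least | left side of (14) at least | $F_{r,\delta}(\delta)$ at most |
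|---|---|---|---|---|
| $2$ | $\delta\le2$ | $4.11$ | $1.29$ | $0.33$ |
| $2$ | $\delta>2$ | $5.99$ | $1.83$ | $0.5$ |
| $3$ | $\delta\le2$ | $4.11$ | $0.75$ | $0.21$ |
| $3$ | $\delta>2$ | $5.99$ | $1.77$ | $0.5$ |
| $\ge4$ | $\delta\le0.8(r-1)$ | $\nu+0.6$ | $0.60$ | $0.16$ |
| $\ge4$ | $\delta>0.8(r-1)$ | $1.315(r+1)$ | $1.70$ | $0.5$ |

The bound on $q$ in the fifth row uses (12) and $c+\delta\ge2.5$. The other bounds on $q$ use only $c\ge1.6448$ and the range of $\delta$. In every row (14) holds. ∎

**Proof of Lemma 5.** Evaluate the objects with subscript $1$ at $Z_1$, and those with subscript $2$ at $Z_2$. Since $p_2/2\in C_1$ and $2p_1\in C_2$, the variational inequality for projections gives
$$u_1\cdot(p_1-p_2)\ge\delta_1,\qquad u_2\cdot(p_1-p_2)\le\delta_2/2.$$
Let $\omega_2=\min(1,t_2/(\tau+2\kappa))$ and $e=\omega_1u_1-\omega_2u_2$. If $t_1>\tau$, then $e\cdot u_1\ge0$. If $t_2>\tau+2\kappa$, then $e\cdot u_2\le0$. Therefore
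$$\begin{aligned}e\cdot(t_1u_1-t_2u_2)&\ge e\cdot\left(\tau\omega_1u_1-(\tau+2\kappa)\omega_2u_2\right)\\&=(\tau+\kappa)\|e\|^2-\kappa(\omega_1^2-\omega_2^2).\end{aligned}$$
Since $Z_i=p_i+t_iu_i$, these inequalities combine to give
$$g-\left[\omega_2\delta_2/2+\kappa(1-\omega_2^2)\right]\le e\cdot(Z_1-Z_2)-(\tau+\kappa)\|e\|^2\le\frac{\|Z_1-Z_2\|^2}{4(\tau+\kappa)}.$$
The bracket is at most $\omega_2\delta_2/2+2\kappa(1-\omega_2)\le f$. ∎

## Appendix B. Proof of Theorem 2

We keep the notation $P$ and $S$ from Step 2. Lemmas 1, 2 and 5, and the bound (10), do not use $\alpha\le0.05$. Let $w=z+\Phi^{-1}(\pi)$, and fix $x\in(0,w)$.

We first show that, uniformly over rays with $\sqrt2\delta_1\le x$,
$$P\le\Phi\left(\Phi^{-1}(S)+x\right)+o(1).\tag{15}$$
If $\delta_1\le0$, then $P\le S$. Otherwise, let $q=c(c+\delta_1)$. If $r_1+1/3\le(1+c^{-1/2})q$, then (15) follows from Lemma 2(b). If not, the bound in Lemma 2(a), which decreases in $r$, shows that $G_{r_1,\delta_1}(c+\delta_1)\to-\infty$ uniformly. Then $S\to1$, and (15) again holds.

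Let $E=\{Z:t_1>c,\ \sqrt2\delta_1>x\}$. The map $S\mapsto\Phi(\Phi^{-1}(S)+x)$ is increasing and concave, and $\mathbb ES\le\alpha$. So (15) gives
$$\pi\le\Phi(x-z)+\Pr(E)+o(1).$$
Thus $\Pr(E)$ is eventually bounded away from zero. Gaussian concentration then implies $\operatorname{dist}(Z,E)=O_p(1)$, whatever the dimension.

Apply Lemma 5 with $\tau=c$ and $\kappa=0$. On $E$ we have $g=\delta_1$, so
$$\max(\delta_2/2,0)\ge\frac x{\sqrt2}-\frac{\operatorname{dist}(Z,E)^2}{4c}.$$
Hence $\delta_2\ge\sqrt2x-o_p(1)$. On $E$ we also have $t_2\ge u_1\cdot(Z-p_2)\ge t_1+\delta_1>c$. Since $t_2$ is $1$-Lipschitz in $Z$, it tends to infinity in probability.

It follows that, for any fixed $M$, the probability that the CC test accepts with $r_2\le M$ tends to zero. As $r\to\infty$, we have $\sigma_r\to1/\sqrt2$ and $c_r-(r-1)/c_r\to\sqrt2z$. Applying (10) on $\{r_2>M\}$ and letting $M\to\infty$ gives
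$$\limsup\left(1-\pi_{4n}^{\rm CC}\right)\le\Phi(z-x).$$
Letting $x\uparrow w$ completes the proof. ∎

## References

Al Mohamad, D., E. W. van Zwet, E. Cator and J. J. Goeman (2020). Adaptive critical value for constrained likelihood ratio testing. *Biometrika* 107.

Bartholomew, D. J. (1961). A test of homogeneity of means under restricted alternatives. *Journal of the Royal Statistical Society B* 23.

Berg, C. and H. L. Pedersen (2006). The Chen–Rubin conjecture in a continuous setting. *Methods and Applications of Analysis* 13.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* 214.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* 90. arXiv:1907.06317.

Han, Q., B. Sen and Y. Shen (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Annals of Statistics* 50.

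Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the *t*-test. *Annals of Mathematical Statistics* 27.

Kudo, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis* 1.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24.

Susko, E. (2013). Likelihood ratio tests with boundary constraints using data-dependent degrees of freedom. *Biometrika* 100.

Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Annals of Mathematical Statistics* 30.

Wei, Y., M. J. Wainwright and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Annals of Statistics* 47.

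Wolak, F. A. (1987). An exact test for multiple inequality and equality constraints in the linear regression model. *Journal of the American Statistical Association* 82.

Wollan, P. C. and R. L. Dykstra (1986). Conditional tests with an order restriction as a null hypothesis. In *Advances in Order Restricted Statistical Inference*. Springer.
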